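# Least Squares Approximation with Specified Spectrum by a Single Plane Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real matrix is to be approximated in the Frobenius norm by real normal matrices with given eigenvalues. Chu classified the stationary points of this problem when the given matrix is symmetric or the given eigenvalues are real, and showed that local extrema are then global. Under the same assumption, and for all multiplicities, the classification is derived here from one scalar formula for the effect of a plane rotation. The proof needs no projected gradient, commutator equation, Hessian matrix or eigenvalue inequality. It also corrects one uniqueness clause, which for a complex pair of eigenvalues holds only up to transposition.

## 1 Introduction

A real square matrix is normal when it commutes with its transpose. The real normal matrices with a given spectrum are the matrices $Q^T\Lambda Q$, where $Q$ ranges over the orthogonal group $O(n)$ and $\Lambda$ is a fixed quasi-diagonal matrix. Each real eigenvalue gives $\Lambda$ a $1\times1$ block, and each conjugate pair gives it a block

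$$\begin{bmatrix}\lambda_k&\nu_k\\-\nu_k&\lambda_{k+1}\end{bmatrix},\qquad \lambda_k=\lambda_{k+1},\quad \nu_k\ne0, \tag{1}$$

in some rows $k,k+1$. We order the blocks so that the diagonal of $\Lambda$ satisfies $\lambda_1\ge\cdots\ge\lambda_n$. In [3] Chu posed the following problem.

**Problem A** For given $A\in R^{n\times n}$ and $\Lambda$, minimize over $Q\in O(n)$ the function

$$F(Q):=\tfrac12\|Q^T\Lambda Q-A\|^2, \tag{2}$$

where $\|\cdot\|$ is the Frobenius norm.

The main result of [3], stated there as Theorems 3.1, 3.2 and 4.1, classifies the stationary points of $F$ when $\Lambda$ or $A$ is symmetric. The three theorems treat simple real eigenvalues, one double eigenvalue, and one complex pair. The proof follows [4]. It computes the projected gradient and Hessian, solves a matrix equation for the stationary points, and expands the Hessian according to the pattern of multiplicities. A related gradient flow is studied in [2].

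Other arguments are known for parts of this result. The minimal value follows from the Wielandt-Hoffman theorem [6], and the global minimizers from [11], but neither describes the local extrema. In [1, Section 3] the stationary points are found from the tangent space of an orbit, and their values are compared by rearrangement. In [10, Theorem 3.5] local minimizers are shown to be global for Hermitian matrices and all strictly convex unitarily invariant norms.

The shortest complete proof that we can assemble from these sources has three stages before it reaches the minimal value. One differentiates along skew-symmetric matrices to obtain a commutator equation, diagonalizes the commuting pair simultaneously, and then rotates two eigenvectors to determine the order of the eigenvalues. Our point is that the last stage can do the work of the other two. If the rotation is applied at an arbitrary $Q$, one term of the resulting formula gives the stationary points and the other gives the order. Multiple eigenvalues are disposed of beforehand by a choice of basis.

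The ingredients are classical. Plane rotations go back to Jacobi [8], and Wilf [12] combined them with compactness to prove the spectral theorem. Their use on a weighted sum of diagonal entries, with distinct weights, underlies the Sort-Jacobi method [7, 9] and the version of Wilf's proof in [5]. Their use to exclude a wrong order at a local minimizer is found in [10]. What we contribute is the arrangement by which this one calculation yields the whole classification, for all multiplicities.

## 2 Preliminaries

Write $M_S$ and $M_K$ for the symmetric and skew-symmetric parts of a matrix $M$. Let $\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of $A_S$, let $q_1,\ldots,q_n$ be the columns of $Q^T$, and put

$$D:=\Lambda_S=\operatorname{diag}\{\lambda_1,\ldots,\lambda_n\},\qquad E:=QA_SQ^T,\qquad e_{ij}=q_i^TA_Sq_j .$$

Symmetric matrices are orthogonal to skew-symmetric ones, so

$$F(Q)=\tfrac12\|D-E\|^2+\tfrac12\|\Lambda_K-QA_KQ^T\|^2. \tag{3}$$

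For the rest of this section assume that $\Lambda$ or $A$ is symmetric. The last term of (3) is then constant. Since $\|E\|$ is constant as well,

$$F(Q)=\text{constant}-\sum_{i=1}^n\lambda_ie_{ii}. \tag{4}$$

Fix $i<j$. Let $Q_{ij}(\theta)$ be obtained from $Q$ by replacing $q_i$ and $q_j$ with $q_i\cos\theta+q_j\sin\theta$ and $-q_i\sin\theta+q_j\cos\theta$. The entry $e_{ii}$ becomes $e_{ii}\cos^2\theta+e_{ij}\sin2\theta+e_{jj}\sin^2\theta$. The sum $e_{ii}+e_{jj}$ and the other diagonal entries do not change. Hence

$$F(Q_{ij}(\theta))-F(Q)=(\lambda_i-\lambda_j)\left\{(e_{ii}-e_{jj})\sin^2\theta-e_{ij}\sin2\theta\right\}. \tag{5}$$

The velocities of these curves at $\theta=0$ are the matrices $KQ$ with $K$ in the standard basis of the skew-symmetric matrices. They therefore span the tangent space of $O(n)$ at $Q$.

Next, group the indices by the value of $\lambda_i$. We call $PQ$ *equivalent* to $Q$ if $P$ is orthogonal and block diagonal with respect to these groups. In other words, the $q_i$ of each group may be replaced by any orthonormal basis of their span.

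Since $P^TDP=D$, the diffeomorphism $Q\mapsto PQ$ preserves $Q^TDQ$ and, by (3), the function $F$. So it preserves stationary points and their types. It replaces $E$ by $PEP^T$. Applying the spectral theorem to each diagonal block of $E$, we see that every $Q$ is equivalent to one for which

$$e_{ij}=0\quad\text{and}\quad e_{ii}\ge e_{jj}\qquad\text{whenever } i<j \text{ and } \lambda_i=\lambda_j. \tag{6}$$

## 3 Application I — A Real Spectrum

We call a stationary point a *saddle point* if $F$ has a negative second derivative along one curve through it and a positive second derivative along another.

**Theorem 3.1** *Let $\Lambda=\operatorname{diag}\{\lambda_1,\ldots,\lambda_n\}$ with $\lambda_1\ge\cdots\ge\lambda_n$, and let $A\in R^{n\times n}$ be arbitrary.*

1. *$Q$ is stationary if and only if, up to equivalence, $q_1,\ldots,q_n$ are eigenvectors of $A_S$.*

2. *$Q$ is a local minimizer if and only if, up to equivalence, $A_Sq_i=\mu_iq_i$ for all $i$. The same holds for local maximizers with the order of the $\mu_i$ reversed. Every remaining stationary point is a saddle point.*

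3. *The least squares approximations to $A$ are exactly the matrices*
$$X=\lambda_1q_1q_1^T+\cdots+\lambda_nq_nq_n^T \tag{7}$$
*with orthonormal $q_i$ satisfying $A_Sq_i=\mu_iq_i$. There is only one such $X$ if and only if*
$$\mu_i>\mu_{i+1}\quad\text{whenever}\quad\lambda_i>\lambda_{i+1}. \tag{8}$$

4. *The minimum of $F$ is $F_*:=\frac12\sum_{i=1}^n(\lambda_i-\mu_i)^2+\frac12\|A_K\|^2$.*

5. *Every local extremum of $F$ is global.*

(pf): The derivative of (5) at $\theta=0$ is $-2(\lambda_i-\lambda_j)e_{ij}$. So $Q$ is stationary exactly when $e_{ij}=0$ for all pairs with $\lambda_i>\lambda_j$. This is so if $E$ is diagonal. Conversely, once (6) is arranged, it forces $E$ to be diagonal. This proves item 1.

Let $Q$ be stationary and satisfy (6). The right-hand side of (5) is now $(\lambda_i-\lambda_j)(e_{ii}-e_{jj})\sin^2\theta$, and there are two possibilities.

- For some $i<j$ we have $e_{ii}<e_{jj}$. Then $\lambda_i>\lambda_j$ by (6), so $F$ has a negative second derivative along $Q_{ij}(\theta)$.
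- The diagonal of $E$ is nonincreasing. Then $E=\operatorname{diag}\{\mu_1,\ldots,\mu_n\}$, and $F(Q)=F_*$ by (3).

A local minimizer must be of the second kind. Since $O(n)$ is compact, a global minimizer exists. Hence $F_*$ is the minimum, and every point of the second kind is a global minimizer.

Replacing $A$ by $-A$ turns $F$ into $\|\Lambda\|^2+\|A\|^2-F$ and $E$ into $-E$. This gives the statements on maximizers, together with a curve of positive second derivative at each stationary point that is not a maximizer. Items 2, 4 and 5 follow.

Equivalence does not change $X=Q^TDQ$, so item 2 gives (7). If (8) holds, equal $\mu_i$ carry equal $\lambda_i$. We may then fix a polynomial $p$ with $p(\mu_i)=\lambda_i$ for all $i$, and every matrix (7) equals $p(A_S)$. If (8) fails at $i$, exchanging $q_i$ and $q_{i+1}$ in (7) gives a different approximation. ∎

The two real cases of [3] are now read off.

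**Case 1** (The $\lambda_i$ are distinct.)

Equivalence only changes the signs of the $q_i$, so the words "up to equivalence" may be deleted. Condition (8) says that the $\mu_i$ are distinct. For symmetric $A$ we obtain [3, Theorem 3.1].

**Case 2** (One of the $\lambda_i$ is double.)

Suppose that

$$\lambda_1>\cdots>\lambda_k=\lambda_{k+1}>\cdots>\lambda_n. \tag{9}$$

Apart from signs, equivalence only replaces $q_k,q_{k+1}$ by another orthonormal basis of their plane. Condition (8) says that $\mu_1,\ldots,\mu_{k-1},\mu_{k+2},\ldots,\mu_n$ are simple eigenvalues of $A_S$. For symmetric $A$ we obtain [3, Theorem 3.2]. Because (8) is also necessary, the word "distinct" in the uniqueness clause of that theorem has to be read as "simple".

**Remark** Let $A$ and $A+B$ be real and symmetric, with nonincreasing eigenvalues $\mu_i$ and $\lambda_i$. Item 4 gives $\sum_i(\lambda_i-\mu_i)^2\le\|B\|^2$ and shows that the bound is sharp. Thus the real symmetric Wielandt-Hoffman theorem is a consequence of the proof, as it is in [3].

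**Remark** Even the appeal to the spectral theorem can be removed, by the device of [5, 12]. In the compact equivalence class of $Q$, choose a member that minimizes $\sum_l l\,e_{ll}$. When $\lambda_i=\lambda_j$, the curve $Q_{ij}(\theta)$ stays in the class, and this sum changes by $j-i$ times the expression in braces in (5). That expression is therefore nonnegative for all $\theta$, which gives (6).

## 4 Application II — A Complex Spectrum

Now let $\Lambda$ contain at least one block (1). Sums over $k$ run over these blocks.

**Case 3** ($A$ is symmetric.)

No further calculation is needed, because (3) becomes

$$F(Q)=\tfrac12\|Q^TDQ-A\|^2+\sum_k\nu_k^2. \tag{10}$$

**Theorem 4.1** *Let $A$ be symmetric. Let $\Lambda$ be quasi-diagonal as in Section 1, with at least one block (1).*

1. *Items 1, 2 and 5 of Theorem 3.1 hold unchanged.*

2. *The minimum of $F$ is $\sum_k\nu_k^2+\frac12\sum_{i=1}^n(\lambda_i-\mu_i)^2$.*

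3. *The least squares approximations to $A$ are exactly the matrices*
$$X=\sum_{i=1}^n\lambda_iq_iq_i^T+\sum_k\nu_k\left(q_kq_{k+1}^T-q_{k+1}q_k^T\right), \tag{11}$$
*where $Q$ is any of the minimizers described in item 2 of Theorem 3.1.*

4. *If there is a single block (1), and (8) and (9) hold, then there are exactly two least squares approximations, and they are transposes of each other.*

(pf): By (10), $F$ differs by a constant from the objective function for $D$. So Theorem 3.1 gives items 1 and 2. It also gives item 3, since (11) is $Q^T\Lambda Q$ written out.

Under the assumptions of item 4, the first sum in (11) is unique by Theorem 3.1. Its eigenspace for $\lambda_k$ is the plane of $q_k$ and $q_{k+1}$, so this plane is determined. Every orthonormal basis of the plane is allowed. A change of basis multiplies the nonzero skew-symmetric term of (11) by the determinant of that change, which takes both values $\pm1$. ∎

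**Remark** With one block and (9), this is [3, Theorem 4.1], apart from one correction. That theorem asserts a unique approximation in the situation of item 4. But for symmetric $A$, the matrices $X\ne X^T$ are both normal, have the same spectrum, and are equally far from $A$. The orientation of $q_k,q_{k+1}$ does matter, and uniqueness holds only up to transposition.

**Case 4** ($A$ is normal and its spectrum is compatible with that of $\Lambda$.)

In [3, Lemma 4.1] another Hessian expansion is used to exhibit a local minimizer in this case. The splitting (3) shows that this minimizer is global.

**Corollary 4.1** *Let $\Lambda$ have a single block (1), with $\nu_k>0$. Suppose that for some $Q_0\in O(n)$ the matrix $Q_0AQ_0^T$ has the same form as $\Lambda$, with $\mu_1\ge\cdots\ge\mu_n$ in place of the $\lambda_i$ and with $\varepsilon>0$ in place of $\nu_k$. Then $Q_0$ is a global minimizer of $F$.*

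(pf): Apply Theorem 3.1, for $D$ and $A_S$, to the first term of (3). Apply the triangle inequality to the second. Since $\|\Lambda_K\|=\sqrt2\,\nu_k$ and $\|A_K\|=\sqrt2\,\varepsilon$, every $Q$ satisfies

$$F(Q)\ge\tfrac12\sum_{i=1}^n(\lambda_i-\mu_i)^2+(\nu_k-\varepsilon)^2=F(Q_0).\qquad∎$$

**Case 5** ($A$ is arbitrary.)

Like [3], we give no classification when neither $\Lambda$ nor $A$ is symmetric. The $2\times2$ case discussed in [3] shows that local minimizers then need not be global. Indeed, let $A=\Lambda$ be a single block (1). Then $F=0$ where $\det Q=1$, and $F=4\nu_1^2$ where $\det Q=-1$. Every point of the second component of $O(2)$ is thus a local minimizer that is not global.

## References

[1] A. Bik and J. Draisma, A note on ED degrees of group-stable subvarieties in polar representations, arXiv:1708.07696, 2017.

[2] R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, Linear Algebra Appl., 146(1991), 79-91.

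[3] M. T. Chu, Least squares approximation by real normal matrices with specified spectrum, SIAM J. Matrix Anal. Appl., 12(1991), 115-127. Statement numbers refer to the manuscript of December 1989.

[4] M. T. Chu and K. R. Driessel, The projected gradient method for least squares matrix approximations with spectral constraints, SIAM J. Numer. Anal., 27(1990), 1050-1060.

[5] W. Garland, M. Ivanitskiy and L. Hu, The spectral theorem, Math 395 IBL class notes, University of Michigan, October 13, 2017.

[6] A. J. Hoffman and H. W. Wielandt, The variation of the spectrum of a normal matrix, Duke Math. J., 20(1953), 37-39.

[7] K. Hüper, Structure and Convergence of Jacobi-Type Methods for Matrix Computations, Dissertation, Technische Universität München, 1996.

[8] C. G. J. Jacobi, Über ein leichtes Verfahren, die in der Theorie der Säcularstörungen vorkommenden Gleichungen numerisch aufzulösen, J. Reine Angew. Math., 30(1846), 51-94.

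[9] M. Kleinsteuber, Jacobi-Type Methods on Semisimple Lie Algebras, Dissertation, Universität Würzburg.

[10] P. Massey, N. B. Rios and D. Stojanoff, Local Lidskii's theorems for unitarily invariant norms, arXiv:1806.11436, 2018.

[11] C. M. Theobald, An inequality for the trace of the product of two symmetric matrices, Math. Proc. Cambridge Philos. Soc., 77(1975), 265-267.

[12] H. S. Wilf, An algorithm-inspired proof of the spectral theorem in $E^n$, Amer. Math. Monthly, 88(1981), 49-50.
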